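# On the Critical β₂ for the Stability and Generalization of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds and experiments suggest that Adam generalizes better when $\beta_2$ is close to one. They do not say how close it must be, or what happens otherwise. We answer both questions for smooth convex losses with $\ell_2$ regularization. Let $\kappa$ be the condition number, $n$ the sample size and $d$ the dimension. The worst-case generalization error of multi-pass Adam with small step sizes has a phase transition at $\min\{1-\beta_1,1-\beta_2\}\asymp\kappa^{-1/2}$. Below this threshold, Adam is uniformly stable for all time and the error is $\Theta(1/n)$, as for SGD. Above it, stability fails and the error is $\Theta(\min\{1,\sqrt{\log d/n}\})$. The second upper bound holds for every $\beta_2$, and without regularization it grows only polynomially with the training time.

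## 1 Introduction

Adam [2] divides each coordinate of its update by a running estimate of the size of the gradient. The parameter $\beta_2$ sets the memory of this estimate. For stochastic gradient descent (SGD), generalization on smooth strongly convex losses is well understood. Every step is a contraction, so the generalization error is $O(1/n)$ in any dimension and after any number of passes [4]. Adam's scaling depends on the data, and this argument does not apply.

Nguyen, Pham, Reddi and Póczos [1] proposed that $\beta_2$ controls the stability of adaptive methods, and their experiments support this. Their theory covers non-convex losses without momentum. It gives a bound that is exponential in the number of steps for fixed $\beta_2$, and polynomial when $1-\beta_2$ and the step size decay like $1/t$. Their time-uniform bound needs weight decay as large as the preconditioned smoothness constant. All of these are upper bounds, so they leave open whether a fixed $\beta_2$ really harms generalization.

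**Our contributions.** We determine the effect of $\beta_2$ on smooth convex losses, with any momentum $\beta_1$. The relevant quantity is

$$\theta=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}.$$

It equals $1-\beta_2$ when $\beta_1=0$, and is always within a factor of two of $\min\{1-\beta_1,1-\beta_2\}$.

First, if $\theta\sqrt\kappa$ is small, Adam is $O(1/n)$-uniformly stable for all time and in every dimension (Theorem 1). Second, for every $\beta_2$, its generalization error is $O(\sqrt{\log d/n})$ for all time (Theorem 2). Third, if $\theta\sqrt\kappa$ is large, one training example can move the output by a constant, and the rate $\sqrt{\log d/n}$ is attained (Theorem 3). Together these results give the order of the threshold and the exact rate in $n$ and $d$ on both sides of it (Corollary 1).

## 2 Related Work

**Convergence.** Reddi, Kale and Kumar [5] showed that skewed gradient noise biases Adam. Zhang et al. [6] identified regions of $(\beta_1,\beta_2)$ in which it diverges or converges. Dereich and Jentzen [7] introduced the *Adam vector field*, which describes the small-step dynamics; see also [8]. Dereich, Do and Jentzen [9] proved a priori bounds and optimization error bounds for strongly convex problems. We use the skewness effect of [5], and the vector field and frozen-parameter comparison of [7]. These works do not study generalization.

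**Stability.** Uniform stability is due to Bousquet and Elisseeff [3], and was applied to SGD in [4]. On smooth convex losses, SGD with momentum is stable [10], while Nesterov's method can be exponentially unstable [11]. Preconditioned SGD is treated in [12]. For Adam, the closest work is [1]. More recently, Huang, Zhang and Chen [13] proved a bound exponential in the number of steps for a variant without the square root. They also proved an $O(1/n)$ bound for a hybrid of Adam and SGD whose step sizes have bounded sum. Our results concern the usual update at all horizons.

**Generalization.** Wilson et al. [14] gave an example in which adaptive methods select a poor interpolating solution. Our losses have a unique empirical minimizer, which generalizes, so the mechanism is different. Comparing an algorithm with its population trajectory is an idea of Amir, Livni and Srebro [15]. We apply it to a whole family of perturbed trajectories. Our lower bound uses the familiar fact that one of many coordinates is correlated with the sample by chance [16]. The difficulty is to make Adam find that coordinate despite smoothness and strong convexity.

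## 3 Preliminaries

### 3.1 Generalization error

Let $S=(z_1,\dots,z_n)$ be i.i.d. from a distribution $\mathbb P$. We consider losses

$$f(x;z)=\ell(x;z)+\tfrac\mu2\|x\|^2,\qquad x\in\mathbb R^d,\quad \mu\ge0,$$

with $\ell(0;z)$ integrable. Unmarked norms are Euclidean. Write $F(x)=\mathbb E_z f(x;z)$ and $F_S(x)=\frac1n\sum_i f(x;z_i)$. The expected generalization error of an output $x_T$ is

$$\mathcal E_{gen}=\mathbb E[F(x_T)-F_S(x_T)].$$

Subtracting $\ell(0;z)$ changes neither the algorithm nor $\mathcal E_{gen}$, so we take $\ell(0;z)=0$. We use the following assumptions, for every $z$.

1. **(A1)** $\ell(\cdot;z)$ is convex and $G$-Lipschitz, and $\nabla f(\cdot;z)$ is $L$-Lipschitz.
2. **(A2)** $\nabla^2\ell(\cdot;z)$ is $J$-Lipschitz in operator norm.

### 3.2 Algorithmic stability

Two samples $S,S'$ are *neighbors* if they differ in one example. Let $x_T,x_T'$ be the corresponding outputs, computed with the same random indices. If $\mathbb E\|x_T-x_T'\|\le\Delta$ for all neighbors, the algorithm is $G\Delta$-uniformly stable for $\ell$. The regularizer cancels in $F-F_S$, so $|\mathcal E_{gen}|\le G\Delta$ [3, 4].

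### 3.3 Adaptive optimization methods

As in [1], we put $\epsilon>0$ under the square root and omit bias correction. Start from $x_0=m_{-1}=v_{-1}=0$. At step $t$, draw $i_t$ uniformly and independently from $\{1,\dots,n\}$, set $g_t=\nabla f(x_t;z_{i_t})$, and update coordinatewise:

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t+\epsilon}}.$$

Here $\beta_1,\beta_2\in[0,1)$. Define

$$\kappa=L/\mu,\qquad \rho=G^2/\epsilon,\qquad \chi=\sqrt{1+9\rho}.$$

Throughout, the step sizes are deterministic, positive and nonincreasing, with

$$\eta_0\le\frac{(1-\beta_1)\sqrt\epsilon}{8\max\{L,\chi\mu\}}.\tag{1}$$

By *the parameters* we mean $(G,L,\mu,J,\epsilon,\beta_1,\beta_2)$. They do not include $n$, $d$ or $T$.

Replacing $f$ by $f/\sqrt\epsilon$ and $\epsilon$ by $1$ leaves the iterates unchanged. We state theorems for general $\epsilon$, and **take $\epsilon=1$ in all lemmas and proofs**. Put $a_k=(1-\beta_1)\beta_1^k$ and $b_k=(1-\beta_2)\beta_2^k$, so that $\theta=\sum_{k\ge0}a_kb_k$.

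**Lemma 1.** *Under (A1), for every sequence of examples, $\mu\|x_t\|_\infty\le2G$ and $\mu\|x_t\|\le2\chi G$. Hence $\|g_t\|_\infty\le3G$ and $\|g_t\|\le3\chi G$.*

The proof is in Appendix A.

## 4 Stability of Adam below the threshold

For a bounded real random variable $\xi$ with independent copies $\xi_0,\xi_1,\dots$, define

$$V=\sum_kb_k\xi_k^2,\qquad H(\xi)=\mathbb E\,\frac{\sum_ka_k\xi_k}{\sqrt{1+V}},\qquad p(\xi)=\mathbb E\,\frac1{\sqrt{1+V}}.$$

The Adam vector field [7], up to sign, is the map $h_S$ with coordinates $h_{S,j}(x)=H(\partial_jf(x;z_I))$, where $I$ is a uniform index. The next lemma splits it into a positive scaling and a bias whose Lipschitz constant is $O(\theta)$.

**Lemma 2.** *Let $|\xi|,|\xi'|\le\gamma$ be defined on one probability space, and put $\Lambda=\mathbb E|\xi-\xi'|$.*

*(a) $H(\xi)-H(\xi')=\mathbb E[D(\xi-\xi')]$ for a random variable $D$ with $|D-1|\le\frac32\gamma^2$.*

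*(b) $H(\xi)=p(\xi)\,(\mathbb E\xi+r(\xi))$, where $(1+\gamma^2)^{-1/2}\le p\le1$, $r(0)=0$, and*

$$|p(\xi)-p(\xi')|\le\gamma\Lambda,\qquad|r(\xi)-r(\xi')|\le4\theta\gamma^2(1+\gamma^2)^2\Lambda.$$

The proof is in Appendix B. Let $\mu>0$. On the cube $\mathcal C=\{x:\mu\|x\|_\infty\le2G\}$, part (b) with $\gamma=3G$ gives

$$h_S(x)=P(x)w(x),\qquad w(x)=\nabla F_S(x)+r(x),$$

where $P(x)$ is diagonal with entries in $[1/\chi,1]$. A direct Lipschitz estimate makes $w$ monotone when $\theta\kappa$ is small. Convexity of each individual loss gives the much weaker condition

$$\theta\sqrt\kappa\;\le\;\frac1{72\rho\chi^5}.\tag{2}$$

**Lemma 3.** *Assume (A1), $\mu>0$ and (2). For $x,y\in\mathcal C$,*

$$\langle w(x)-w(y),x-y\rangle\ge\frac\mu2\|x-y\|^2,\qquad\|r(x)-r(y)\|\le\frac1{2\chi}\|\nabla F_S(x)-\nabla F_S(y)\|.$$

*The field $h_S$ has a unique zero $x_S^\star$ in $\mathcal C$. It satisfies $\|x_S^\star\|\le3G/\mu$, and $\|x^\star_S-x^\star_{S'}\|\le6G/(\mu n)$ for neighbors $S,S'$.*

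The proof is in Appendix C. This lemma controls the equilibrium. Our first theorem controls the stochastic algorithm at every time.

**Theorem 1.** *Assume (A1), (A2), $\mu>0$ and (2). There are $\eta_*,C>0$, depending only on the parameters, such that if $\eta_0\le\eta_*$, then for all $n,d,T$ and all neighbors $S,S'$,*

$$\mathbb E\|x_T-x_T'\|\le\frac Cn.$$

*In particular, $|\mathcal E_{gen}|\le CG/n$. If also $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then*

$$\limsup_{T\to\infty}\mathbb E\|x_T-x_T'\|\le\frac{6G}{\mu n}.$$

The proof is in Appendix D.

**Remark 1.** Neither $1-\beta_2$ nor the step size has to shrink with $n$ or $T$. For fixed $\rho$, regularization of order $\theta^2L$ suffices. The constants $C$ and $1/\eta_*$ that we obtain can be exponentially large in the parameters. The limiting bound, however, matches the bound for SGD up to an absolute factor.

## 5 Generalization of Adam for every β₂

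When (2) fails, we need an argument that does not rely on stability. The entries of $v_t$ have bounded sum, so Adam is momentum SGD plus a perturbation that is bounded in $\ell_1$. We show that the set of points reachable under *all* such perturbations has small Gaussian width.

**Theorem 2.** *Assume (A1) with $\mu\ge0$, and let $\beta_1,\beta_2\in[0,1)$ be arbitrary. Set*

$$\Theta=\frac1L+\min\Big\{\frac1{\sqrt\epsilon}\sum_{t<T}\eta_t,\ \frac1\mu\Big\},\qquad K=L\Theta,\qquad B=9\chi^2\sqrt\rho.$$

*Then, for an absolute constant $C$,*

$$|\mathcal E_{gen}|\le CG^2\Theta\left(\frac{K}{(1-\beta_1)\sqrt n}+B\sqrt{\frac{K\log 2d}n}+\frac{B^2K^4\log 2d}n\right).$$

*If $\mu=0$, one may take $B=\sqrt\rho$.*

The proof is in Appendix E.

**Remark 2.** For $\mu>0$ the bound is uniform in $T$. For $\mu=0$ and fixed parameters, it tends to zero whenever $\sum_{t<T}\eta_t=o((n/\log 2d)^{1/5})$ and $\log d=o(n)$. By comparison, a bound of the form $e^{c\sum_t\eta_t}/n$ is useful only for $\sum_t\eta_t=O(\log n)$.

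**Remark 3.** The proof uses only that $v_t$ is a nonnegative combination of past squared gradients with total weight at most one. It therefore covers any schedule for $\beta_2$. It also covers the momentum-free AdamW of [1] with any weight decay $\lambda\ge0$, on taking $\mu=\lambda\sqrt\epsilon$ and $B=\sqrt\rho$.

## 6 Instability and overfitting above the threshold

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $\mu>0$, $J\ge C_0L^2/\min\{G,\sqrt\epsilon\}$, and*

$$\theta\sqrt\kappa\;\ge\;\frac{C_0}{\min\{\rho,1\}}.\tag{3}$$

*Then there are $c,n_0,d_0>0$, depending only on the parameters, such that the following hold.*

*(a) For all $n\ge n_0$ and $d\ge d_0$, there are a distribution and a loss satisfying (A1) and (A2) for which*

$$\mathcal E_{gen}\ge c\min\Big\{1,\sqrt{\frac{\log d}n}\Big\}.$$

*(b) For all $d\ge3$ and all $n$ divisible by $4$, there are such a loss, neighbors $S,S'$ and an example $z$ with $\mathbb E[\ell(x_T';z)-\ell(x_T;z)]\ge c$.*

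*Both statements hold with constant step size $\eta$ and $T=\lfloor\tau/\eta\rfloor$, for every sufficiently large $\tau$ and then every sufficiently small $\eta$. These two requirements may depend on $n$ and $d$.*

The proof is in Appendix F. Its idea also explains the threshold. Skewed, mean-zero noise in a direction of curvature $1$ makes Adam exert a force of order $\theta$ along a direction of curvature $1/\kappa$. Convexity allows this noise to be switched on or off over a distance of order $\sqrt\kappa$. The restoring force at that distance is of order $1/\sqrt\kappa$. When $\theta\sqrt\kappa$ is large, the bias is the stronger force. We use it to make Adam inspect the coordinates one at a time and stop at one that is correlated with the sample.

**Corollary 1 (Phase transition).** *Fix parameters with $\mu>0$ and $J$ as in Theorem 3, and fix a sufficiently small $\eta_*>0$ depending only on them. Let $\mathcal G(n,d)$ be the supremum of $|\mathcal E_{gen}|$ over all distributions, all losses satisfying (A1) and (A2), all schedules with $\eta_0\le\eta_*$, and all $T$. For large $n$ and $d$,*

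$$\mathcal G(n,d)\asymp\begin{cases}1/n&\text{under (2)},\\[2pt] \min\{1,\sqrt{\log d/n}\}&\text{under (3)},\end{cases}$$

*with constants depending only on the parameters.*

The proof is in Appendix G.

**Remark 4.** For every fixed $\rho$, both conditions have the form $\theta\asymp\kappa^{-1/2}$. For $\rho\le1$ they agree up to an absolute factor, and the threshold is $\theta\rho\sqrt\kappa\asymp1$. Every fixed pair $(\beta_1,\beta_2)$ satisfies (3) once $\kappa$ is large enough. For $d\ge e^n$, Adam then has constant generalization error on a strongly convex problem where SGD has error $O(1/n)$.

## 7 Conclusion

The dependence on $\beta_2$ proposed in [1] is real, even for strongly convex losses. Its scale is set by the condition number, and not by the training time. Crossing $\theta\asymp\kappa^{-1/2}$ changes the worst-case error from $1/n$ to $\sqrt{\log d/n}$, and no choice of $\beta_2$ makes the rate worse.

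Some questions remain. For large $\rho$, conditions (2) and (3) differ by a power of $\rho$. We have not optimized the step size or the horizon in Theorem 3, and we have not treated mini-batches or non-convex losses.

## A Proof of Lemma 1

The case $\mu=0$ is immediate. Otherwise, suppose the bounds hold up to time $t$. Each earlier step has length at most $3\chi G\eta_0$. With $x_s=0$ for $s<0$, condition (1) gives

$$\|m_t-\mu x_t\|\le G+\mu\sum_{k\ge0}a_k\|x_{t-k}-x_t\|\le G+\frac{3\chi G\mu\eta_0}{1-\beta_1}\le2G.$$

The matrix $P_t=\operatorname{diag}(1+v_t)^{-1/2}$ has diagonal entries in $[1/\chi,1]$, and

$$x_{t+1}=(I-\eta_t\mu P_t)x_t-\eta_tP_t(m_t-\mu x_t).$$

Each coordinate of $\mu x_{t+1}$ is therefore a convex combination of two numbers in $[-2G,2G]$. Also,

$$\|x_{t+1}\|\le(1-\eta_t\mu/\chi)\|x_t\|+2\eta_tG\le2\chi G/\mu.\qquad\blacksquare$$

## B Proof of Lemma 2

(a) Put $m=\sum_ka_k\xi_k$. The derivative of $m/\sqrt{1+V}$ with respect to $\xi_k$ is

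$$a_k(1+V)^{-1/2}-b_k\xi_km(1+V)^{-3/2}.$$

It differs from $a_k$ by at most $\gamma^2(a_k/2+b_k)$. Take independent copies $(\xi_k,\xi_k')$ of the pair, and integrate along the segment between the two sequences. Condition the $k$-th term on $(\xi_k,\xi_k')$ and sum over $k$. This gives $D$.

(b) We have $\mathbb E|V-V'|\le2\gamma\Lambda$, which gives the claims about $p$. The variable $V_k=V-b_k\xi_k^2$ is independent of $\xi_k$. Hence $R(\xi):=H(\xi)-p(\xi)\mathbb E\xi$ satisfies

$$R(\xi)=\sum_ka_k\mathbb E\Big[(\xi_k-\mathbb E\xi)\big((1+V)^{-1/2}-(1+V_k)^{-1/2}\big)\Big]=-\frac12\sum_ka_kb_k\,\mathbb E\big[(\xi_k-\mathbb E\xi)\,\xi_k^2\,I_k\big],$$

where $I_k=\int_0^1(1+V_k+sb_k\xi_k^2)^{-3/2}ds\in(0,1]$. Thus $|R|\le\theta\gamma^3$. Since $\mathbb E|I_k-I_k'|\le3\gamma\Lambda$, changing the three factors one at a time gives

$$|R(\xi)-R(\xi')|\le\tfrac\theta2(2\gamma^2+4\gamma^2+6\gamma^4)\Lambda=3\theta\gamma^2(1+\gamma^2)\Lambda.$$

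For $r=R/p$ we obtain

$$|r(\xi)-r(\xi')|\le\theta\gamma^2\big[3(1+\gamma^2)^{3/2}+\gamma^2(1+\gamma^2)\big]\Lambda\le4\theta\gamma^2(1+\gamma^2)^2\Lambda.\qquad\blacksquare$$

## C Proof of Lemma 3

For $\gamma=3G$, the Lipschitz constant of $r$ in Lemma 2 is $36\theta\rho\chi^4$. By (2), this is at most $1/(2\chi\sqrt\kappa)$. Put

$$Q=\langle\nabla F_S(x)-\nabla F_S(y),x-y\rangle.$$

Co-coercivity of each gradient gives $\mathbb E\|\nabla f(x;z_I)-\nabla f(y;z_I)\|^2\le LQ$. Summing the squared coordinatewise bounds, we get

$$\|r(x)-r(y)\|\le\frac{\sqrt{LQ}}{2\chi\sqrt\kappa}=\frac{\sqrt{\mu Q}}{2\chi}.$$

Strong convexity gives $\mu\|x-y\|^2\le Q$ and $\mu Q\le\|\nabla F_S(x)-\nabla F_S(y)\|^2$. Both stated inequalities follow.

On the face $\mu x_j=\pm2G$ of $\mathcal C$, every $\partial_jf(x;z)$ has sign $\pm$, and so does $h_{S,j}$. The Poincaré–Miranda theorem gives a zero, and strong monotonicity of $w$ makes it unique. Lemma 2(b) also gives $\|w(0)\|\le3G/2$, and $\|w_S-w_{S'}\|\le3G/n$ on $\mathcal C$. Strong monotonicity turns these into the last two bounds. ∎

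## D Proof of Theorem 1

Constants $c,C$ depend only on the parameters. Fix $S$, and write $h=h_S$ and $x^\star=x_S^\star$. We work on the convex set $\mathcal B=\{x\in\mathcal C:\mu\|x\|\le3\chi G\}$, which contains $x^\star$ and all iterates. By Lemma 2, $P$ and $w$ are $C$-Lipschitz there.

**Step 1: a contracting distance for the flow $\dot x=-h(x)$.** Define

$$W(x)=F_S(x)-F_S(x^\star)-\langle\nabla F_S(x^\star),x-x^\star\rangle.$$

Then $w=\nabla W+r-r(x^\star)$, and Lemma 3 gives

$$\langle\nabla W(x),h(x)\rangle\ge\frac1{2\chi}\|\nabla W(x)\|^2\ge\frac{\mu^2}{2\chi}\|x-x^\star\|^2.\tag{4}$$

Let $A=P(x^\star)^{-1}$ and $u=x-x'$. Decompose

$$h(x)-h(x')=P(x^\star)(w(x)-w(x'))+(P(x)-P(x^\star))(w(x)-w(x'))+(P(x)-P(x'))w(x').$$

The last two terms have norm at most $C(\|x-x^\star\|+\|x'-x^\star\|)\|u\|$. By Lemma 3 and Young's inequality,

$$\langle Au,h(x)-h(x')\rangle\ge\Big(\frac\mu4-C\|x-x^\star\|^2-C\|x'-x^\star\|^2\Big)\|u\|^2.\tag{5}$$

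We weight the distance by a Lyapunov function, in the spirit of [17]:

$$\Phi(x,x')=\langle Au,u\rangle\,e^{M(W(x)+W(x'))}.$$

For a large constant $M$, (4) absorbs the negative terms in (5). Thus the derivative of $\Phi$ in the direction $(-h(x),-h(x'))$ is at most $-c\Phi$. Moreover, $\|u\|^2\le\Phi\le C\|u\|^2$ on $\mathcal B\times\mathcal B$.

**Step 2: contraction for the algorithm.** Consider two runs that use $S$ and the same indices from some time $s$ onward. Fix a small $\delta_0$ and take $\eta_*\le\delta_0^3$. Divide the steps from $s$ onward into blocks whose step sizes sum to a number in $[\delta_0,2\delta_0]$. To complete the last block, extend the schedule by a constant after time $T$.

Apply Lemma 4 (Appendix H) to a block $[t_0,t_1)$, using its notation. The exponential factor in $\Phi$ is bounded and has a bounded, Lipschitz gradient. By (14), the first-order expansion of $\Phi$ across the block has remainder at most $C(\delta^2\|u\|^2+\eta^2\nu^2)$. By (15) and Step 1, conditionally on the past,

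$$\mathbb E\Phi_{t_1}\le(1-c\delta)\Phi_{t_0}+C\big(\delta^2\|u\|^2+\eta\nu\|u\|+\eta^2\nu^2\big)\le(1-c\delta/2)\Phi_{t_0}+\frac{C\eta^2\nu^2}{\delta_0},$$

provided $\delta_0$ is small. A block has at least $\delta_0^{-2}$ steps, so (14) also gives $\nu_{t_1}^2\le C\|u\|^2+\nu^2/4$. Therefore $\mathcal V_t=\Phi_t+\eta_t^2\nu_t^2/\delta_0^2$ satisfies

$$\mathbb E\mathcal V_{t_1}\le\Big(1-\frac{c\delta}2+C\delta_0^4\Big)\Phi_{t_0}+\Big(C\delta_0+\frac14\Big)\frac{\eta^2\nu^2}{\delta_0^2}\le\Big(1-\frac{c\delta}4\Big)\mathcal V_{t_0}.$$

Now fix $\delta_0$. Iterating, and using (14) inside the last block, gives

$$\mathbb E\|u_T\|\le C(\|u_s\|+\eta_s\nu_s)\exp\Big(-c\sum_{s\le t<T}\eta_t\Big).\tag{6}$$

**Step 3: changing one example.** Let $x^{(s)}$ be the run that uses $S'$ before step $s$ and $S$ from step $s$ onward. Then $x_T^{(0)}=x_T$ and $x_T^{(T)}=x_T'$.

The runs $x^{(s)}$ and $x^{(s+1)}$ coincide unless $i_s$ is the index at which $S$ and $S'$ differ. This has probability $1/n$. On that event, Lemma 1 gives $\|u_{s+1}\|\le C\eta_s$ and $\nu_{s+1}\le C$. Both runs then use $S$ with fresh indices. By (6),

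$$\mathbb E\|x_T-x_T'\|\le\frac Cn\sum_{s<T}\eta_s\exp\Big(-c\sum_{s<t<T}\eta_t\Big)\le\frac Cn.$$

**Step 4: vanishing step sizes.** Suppose $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For any small $\delta_0$, Lemma 4 applies to all sufficiently late blocks. Together with (4) and $\|\nabla W\|^2\ge2\mu W$, it gives

$$\mathbb EW(x_{t_1})\le(1-c\delta)\mathbb EW(x_{t_0})+C\delta^2.$$

Hence $\limsup_t\mathbb EW(x_t)\le C\delta_0$. Since $\delta_0$ is arbitrary, $x_t\to x_S^\star$ in $L^2$. The same holds for $S'$, and Lemma 3 finishes the proof. ∎

## E Proof of Theorem 2

Here $C$ is an absolute constant. We use Lemma 5, its weights $\pi_t$, and facts (P1)–(P3), all from Appendix H.

**Step 1: an $\ell_1$ perturbation.** Write

$$x_{t+1}=x_t-\eta_t(m_t+e_t),\qquad e_t=\big((1+v_t)^{-1/2}-1\big)m_t.$$

Since $1-(1+v)^{-1/2}\le\sqrt v$, Cauchy–Schwarz and Lemma 1 give

$$\|e_t\|_1\le\|m_t\|\,\|v_t\|_1^{1/2}\le\sup_s\|g_s\|^2\le BG.$$

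If $\mu=0$, then $\|g_s\|\le G$, so $B=\sqrt\rho$ suffices.

**Step 2: reference trajectories.** Let $\mathcal T=\{t<T:\eta_t\sqrt{\pi_t}>\Theta/\sqrt n\}$ be the set of influential steps. By (17),

$$|\mathcal T|\le C\sqrt n,\qquad\sum_{t<T,\ t\notin\mathcal T}\eta_t^2\pi_t\le C\Theta^2/\sqrt n.\tag{7}$$

For any sequence $e$ with $\|e_t\|_1\le BG$, let $\bar x_t(e)$ solve (18) with $\zeta=0$, using $\varphi_t=f(\cdot;z_{i_t})$ for $t\in\mathcal T$ and $\varphi_t=F$ otherwise. Let $\mathcal R_t$ be the compact set of all points $\bar x_t(e)$.

Condition on $(i_t,z_{i_t})_{t\in\mathcal T}$. The sets $\mathcal R_t$ are then fixed, and the remaining examples are still i.i.d.

Let $\gamma_{-1},\gamma_0,\dots$ be independent standard Gaussian vectors, and put

$$\Gamma_s=\sqrt{\pi_0}\,\gamma_{-1}+\sum_{t=0}^s\sqrt{L\eta_t\pi_t}\,\gamma_t.$$

By (17), each coordinate of $\Gamma_s$ has variance at most $CK\pi_s$. Lemma 5(a) and (P1) bound the Gaussian width:

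$$\mathrm{wd}(\mathcal R_T)\le C\,\mathbb E\sup_e\sum_{s<T}\eta_s\langle e_s,\Gamma_s\rangle= CBG\sum_{s<T}\eta_s\mathbb E\|\Gamma_s\|_\infty\le\mathsf w:=CBG\Theta\sqrt{K\log 2d}.$$

The same argument with an earlier horizon gives $\mathrm{wd}(\mathcal R_t)\le\mathsf w$ for all $t\le T$.

The zero sequence solves (18) with $e=0$ and $\zeta_t=-\nabla\varphi_t(0)$. Lemma 5(b) therefore gives $\|\bar x_T(0)\|\le CG\Theta$. By (P1), $\sup_{x\in\mathcal R_T}\|x\|\le C(G\Theta+\mathsf w)$.

**Step 3: uniform convergence on these sets.** Let $Z=F-F_S$. By (7), the conditioned examples contribute at most $CG/\sqrt n$ to $\|\nabla Z\|$, and at most $CG\|x\|/\sqrt n$ to $|Z(x)|$.

Let $Z^\circ$ be the contribution of the other examples. By (P3), the processes $Z^\circ(x)$ and $\|\nabla Z^\circ(x)\|$ satisfy the hypothesis of (P2), with constants $CG/\sqrt n$ and $CL/\sqrt n$. At a fixed point $x$, their $L^2$ norms are at most $CG\|x\|/\sqrt n$ and $CG/\sqrt n$. Hence

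$$\mathbb E\sup_{\mathcal R_T}|Z|\le\frac{CG(G\Theta+\mathsf w)}{\sqrt n},\qquad\mathbb E\sup_{\mathcal R_t}\|\nabla Z\|^2\le\frac{C(G+L\mathsf w)^2}n.\tag{8}$$

**Step 4: Adam stays near a reference trajectory.** Remove the conditioning. Let $e$ be Adam's own perturbation sequence, and put $\bar x_t=\bar x_t(e)$. The states of Adam and of this reference at time $t$ are determined by $S,i_0,\dots,i_{t-1}$.

Now take $\varphi_t=f(\cdot;z_{i_t})$ for every $t$. Adam solves (18) with $\zeta=0$. The reference solves it with

$$\zeta_t=\mathbf 1_{t\notin\mathcal T}\big(\nabla F_S(\bar x_t)-\nabla f(\bar x_t;z_{i_t})\big)+\mathbf 1_{t\notin\mathcal T}\nabla Z(\bar x_t).$$

The first term is a martingale difference of norm at most $2G$. By Lemma 5(b), (7) and (8),

$$\mathbb E\|x_T-\bar x_T\|^2\le\frac{CG^2\Theta^2}{(1-\beta_1)\sqrt n}+\frac{C\Theta^2(G+L\mathsf w)^2}n.$$

Finally, smoothness and Young's inequality give

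$$|Z(x_T)|\le|Z(\bar x_T)|+\|\nabla Z(\bar x_T)\|^2/L+2L\|x_T-\bar x_T\|^2.$$

Take expectations, substitute (8) and the value of $\mathsf w$, and use $K\ge1$. ∎

## F Proof of Theorem 3

In this appendix $C$ is absolute, while $C'$ and the constants in $O(\Delta)$ may depend on the parameters. We choose a small absolute constant $c_1$, then a small absolute constant $c_0$, and then $C_0$.

### F.1 The construction

Let $N=\lfloor d/3\rfloor$, and split $x$ into blocks $x^1,\dots,x^N\in\mathbb R^3$. The loss $\ell$ ignores any leftover coordinates, which stay at zero. For scales $R\ge R'$ chosen below, write

$$x^k=RY_k\mathbf 1+R'U_k,\qquad\mathbf 1=(1,1,1),\quad U_k\perp\mathbf 1,\qquad X=(Y,U).$$

The linear map $x\mapsto X$ has norm at most $1/R'$. An example is a pair $z=(\iota,\omega)$, uniform on $\{0,1,2,3\}\times\{\pm1\}^N$. We call $\iota$ its type.

Fix three smooth functions on $\mathbb R$:

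- $\mathsf r$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\mathsf b$ takes values in $[0,1]$, is supported in $[3,4]$, and has $\mathsf b(7/2)=1$.
- $\mathsf q$ is supported in $[1,6]$, and $\mathsf q(y)=5-y$ on $[3,4]$.

For $\lambda\in[0,1]$, with the convention $Y_0=8$, define

$$\alpha_k(Y)=\Big[1-\big(1-\mathsf r(Y_k-6)\big)\big(1-\mathsf r(Y_{k-1}-7)\big)\Big]\big(1-\lambda\mathsf b(Y_k)\big)\prod_{l\ge k+2}\big(1-\mathsf r(Y_l-6)\big).$$

Thus block $k$ is switched on by itself or by its predecessor. It is switched off by the blocks $l\ge k+2$, and it must pass a gate in $[3,4]$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, put

$$\phi_z(X)=\begin{cases}\sum_k\alpha_k(Y)\langle3e_\iota-\mathbf 1,U_k\rangle,&\iota\in\{1,2,3\},\\ -\sum_k\omega_k\mathsf q(Y_k),&\iota=0.\end{cases}$$

Multiply $\phi_z$ by a fixed smooth radial cutoff that equals one for $\|X\|\le40$ and zero for $\|X\|\ge80$.

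In the larger ball, at most $80^2$ of the $Y_l$ satisfy $|Y_l|\ge1$. Near any point, each sum therefore has a bounded number of nonzero terms, and each term depends on a bounded number of variables. So the derivatives of $\phi_z$ up to order three have absolutely bounded norms.

Let $\psi$ be a smooth convex radial function that equals $\|X\|^2/2$ for $\|X\|\le80$ and is affine in $\|X\|$ for $\|X\|\ge100$. For small $c_1$, the function $\psi+c_1\phi_z$ is convex, and its Hessian is at least $I/2$ on $\|X\|\le80$. Its first three derivatives are bounded by an absolute constant $C_1$. Set

$$\gamma=c_0\min\{G,1\},\qquad\sigma=\tfrac3{80}\theta(c_1\gamma)^3,\qquad R'=\frac{2C_1\gamma}L,\qquad R=\frac{\gamma R'}{3\sigma},$$

and define

$$\ell(x;z)=\gamma R'\big(\psi(X)+c_1\phi_z(X)\big).$$

The first three derivatives of $\ell$ are bounded by $C_1\gamma$, $L/2$ and $L^2/(4C_1\gamma)$. Condition (3) implies $\mu\le L/2$, so (A1) and (A2) hold. For large $C_0$, (3) also gives

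$$\frac{\mu R}\sigma=\frac{2C_1\gamma^2}{3\kappa\sigma^2}\le c_0.\tag{9}$$

On $\|X\|\le40$, all entries of $\nabla f$ are thus at most $C\gamma$ in absolute value. Lemma 2(a) applies there with $|D-1|\le C\gamma^2\le1/2$.

### F.2 Reduction of the flow

We study $\dot x=-h_S(x)$ with $x(0)=0$. For now we work up to the first exit from $\|X\|\le40$.

Let $\hat p_\iota$ be the frequency of type $\iota$ in $S$, and put $\Delta=\sum_\iota|\hat p_\iota-1/4|$. Assume $\Delta\le\Delta_0$, where $\Delta_0\le1/8$ is a small constant depending on the parameters. Let $\hat\omega$ be the mean of $\omega$ over the examples of type $0$.

Reweight $S$ so that each type has mass $1/4$, and let $h^\circ$ be the resulting field. Coupling the two distributions in Lemma 2(a) gives $\|h_S-h^\circ\|\le C'\Delta$.

At $U=0$, under the reweighted distribution, all three gradient entries in block $k$ have the law of

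$$\xi^{(k)}=(\sigma+\mu R)Y_k+c_1\gamma\,\alpha_k\vartheta-c_1\sigma\,\mathsf q'(Y_k)\,\omega_k\mathbf 1_{\iota=0}.\tag{10}$$

Here $\vartheta$ equals $0,2,-1,-1$ for $\iota=0,1,2,3$. Consequently, at $U=0$, each block of $h^\circ$ is a multiple of $\mathbf 1$.

Let $x_\perp=(R'U_k)_k$. Comparing $x$ with $x-x_\perp$ in Lemma 2(a), and using the Hessian lower bound, gives

$$\langle x_\perp,h^\circ(x)\rangle\ge\Big(\frac L{4C_1}-C\gamma^2L\Big)\|x_\perp\|^2\ge\frac L{8C_1}\|x_\perp\|^2.$$

It follows that $\|U\|\le C'\Delta$ along the flow. From now on, measure time in units of $R/\sigma$. Since $h^\circ$ is Lipschitz,

$$\dot Y=-\sigma^{-1}\big(H(\xi^{(k)})\big)_k+O(\Delta),\tag{11}$$

with the error measured in Euclidean norm.

For $0\le a\le\gamma$, with $V_j$ as in Appendix B,

$$H(a\vartheta)=\frac a2\sum_ja_j\,\mathbb E\Big[(1+V_j+4b_ja^2)^{-1/2}-(1+V_j+b_ja^2)^{-1/2}\Big]=-\frac34\theta a^3\big(1+O(\gamma^2)\big).$$

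For $a=c_1\gamma\alpha_k$, this is $-20\sigma\alpha_k^3(1+O(\gamma^2))$. Add the other terms of (10), using Lemma 2(a) and (9):

$$\big|-\sigma^{-1}H(\xi^{(k)})+Y_k-20\alpha_k^3\big|\le Cc_0(|Y_k|+\alpha_k)+Cc_1|\mathsf q'(Y_k)|.\tag{12}$$

The vectors $Y$, $\alpha$ and $\mathsf q'(Y)$ have absolutely bounded norms on the ball. Choose $c_1$ and $c_0$ so that the right side of (12) has norm at most $1/4$. Then choose $\Delta_0$ so that

$$\dot Y=-Y+20\alpha(Y)^3+\mathrm{err},\qquad\|\mathrm{err}\|\le\tfrac12,\qquad\|U\|\le1.\tag{13}$$

### F.3 The flow visits the blocks in order

Let $T_0=0$. For $1\le k\le N$, let $T_k$ be the first time at which $Y_k=7$, and put $T_{N+1}=\infty$.

Before $T_{l-1}$, we have $\alpha_l=0$ whenever $Y_l\le6$. By (13), $|Y_l|\le1/2$ up to that time. Thus the finite $T_k$ occur in increasing order.

Suppose $T_k<\infty$, and consider the interval $[T_k,T_{k+1})$.

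- For $l\ge k+2$, we have $|Y_l|\le1/2$ and $\alpha_l=0$.
- If $k\ge1$, then $\alpha_k=1$ whenever $Y_k\ge7$, and so $\dot Y_k\ge19.5-Y_k$. Hence $Y_k$ stays at least $7$, reaches $8$ within time $1/11$, and then stays at least $8$.
- It follows that $\alpha_l=0$ for $l\le k-2$.

At most three entries of $\alpha$ are therefore nonzero. Equation (13) gives $\|Y\|\le20\sqrt3+1/2<36$, so the flow never leaves the ball.

Now let $k<N$. Until $Y_k$ reaches $8$, we have $Y_{k+1}\le1/2+21/11<3$. After that, and up to $T_{k+1}$,

$$\alpha_{k+1}=1-\lambda\mathsf b(Y_{k+1}).$$

In this period $\dot Y_{k+1}\ge12$ whenever $Y_{k+1}\notin(3,4)$. So either $Y_{k+1}$ reaches $7$, or it never exceeds $4$ and eventually stays in $[3,4]$. In the second case, we say the flow *stops at block $k+1$*.

In that case, blocks $k$ and $k-1$, if present, are never switched off and stay at least $7$. Earlier blocks eventually fall below $1$, and blocks after $k+1$ stay at most $1/2$. Thus, eventually, $\mathsf q(Y_{k+1})\ge1$ and $\mathsf q(Y_l)=0$ for all $l\ne k+1$.

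### F.4 Tuning the gate

While block $k$ is in its gate, the law of (10) depends only on $(Y_k,\lambda,\hat\omega_k)$. Equation (11) becomes

$$\dot Y_k=\Upsilon(Y_k,\lambda,\hat\omega_k)+O(\Delta),$$

where $\Upsilon$ is a Lipschitz function on $[3,4]\times[0,1]\times[-1,1]$ that does not depend on $k$ or $S$.

Increasing the last argument by $s$ moves probability mass $s/8$ upward by $2c_1\sigma$ in (10). Since $D\ge1/2$, this decreases $\Upsilon$ by at least $c_1s/8$.

By (12), $\Upsilon(y,0,\zeta)>0$ for all $y$, and $\Upsilon(7/2,1,\zeta)<0$. Given $\zeta_*\in(0,1]$, the intermediate value theorem lets us choose $\lambda$ with

$$\min_{y\in[3,4]}\Upsilon(y,\lambda,\zeta_*)=0.$$

Suppose $\Delta\le c_2\zeta_*$, where $c_2\le\Delta_0$ is small and depends on the parameters. If $\hat\omega_k\le\zeta_*/2$, the velocity is bounded below by a positive number throughout the gate, so the block passes. If $\hat\omega_k\ge2\zeta_*$, the velocity is negative at the minimizing $y$, so the block cannot pass. Hence, on the event

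$$\mathcal A=\Big\{\Delta\le c_2\zeta_*,\ \max_k\hat\omega_k\ge2\zeta_*\Big\},$$

the flow stops at a block with $\hat\omega_k>\zeta_*/2$.

### F.5 Proof of (a)

Take $\zeta_*=c_3\min\{1,\sqrt{\log N/n}\}$, with $c_3$ a small absolute constant. Chebyshev's inequality gives $\Pr(\Delta>s)\le C/(ns^2)$. Given types with $\Delta\le\Delta_0$, the $\hat\omega_k$ are independent means of between $n/8$ and $n$ random signs. By (P4), each is at least $2\zeta_*$ with probability at least $N^{-1/2}/C$. Thus $\Pr(\mathcal A)\to1$ as $\min\{n,N\}\to\infty$.

When $\Delta\le\Delta_0$, along the flow,

$$F(x)-F_S(x)=c_1\gamma R'\,\hat p_0\sum_k\hat\omega_k\mathsf q(Y_k)+O(\Delta).$$

We split the expectation into three events.

1. On $\mathcal A$, after decreasing $c_2$ if needed, the gap is eventually at least $c'\zeta_*$, with $c'>0$ depending only on the parameters. There are finitely many samples $S$, so one starting time works for all of them.
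2. On $\mathcal A^c\cap\{\Delta\le\Delta_0\}$, its absolute value is at most $C'(\Delta+\|\hat\omega\|_\infty)$. On $\{\Delta\le\Delta_0\}$, this bound has $L^2$ norm at most $C'\zeta_*$. The contribution is therefore at most $C'\zeta_*\sqrt{\Pr(\mathcal A^c)}$ in absolute value.
3. The event $\{\Delta>\Delta_0\}$ has probability at most $C'/n$. By Lemmas 1 and 4, the gap is always at most $4\chi G^2/\mu$ in absolute value.

For large $n$ and $N$, the expected gap of the flow is thus at least $c'\zeta_*/2$ at all sufficiently large times. Fix such a time $\tau$, in the original units. By Lemma 4, $x_{\lfloor\tau/\eta\rfloor}\to x(\tau)$ in $L^2$ as $\eta\to0$, for each $S$. Since $F-F_S$ is $2G$-Lipschitz, (a) follows.

### F.6 Proof of (b)

Use only one block, and take $\zeta_*=1$. Let $S$ have exactly $n/4$ examples of each type, all with $\omega=1$. Obtain $S'$ by flipping $\omega$ in one example of type $0$.

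Both samples have $\Delta=0$, so $U=0$ and (11) is exact. For $S$, the velocity has a zero in $[3,4]$, and so $Y_1\le4$ forever. For $S'$, the velocity is positive throughout the gate, and so eventually $Y_1\ge7$. For an example of type $1$, the two losses then differ by at least $\gamma R'(49-16)/2$. Lemma 4 transfers this to Adam. ∎

## G Proof of Corollary 1

Under (3), combine Theorems 2 and 3 with the bound $|\mathcal E_{gen}|\le4\chi G^2/\mu$ from Lemma 1.

Under (2), Theorem 1 gives the upper bound. For the lower bound, take $\ell(x;z)=Gz\langle e_1,x\rangle$ with $z$ a uniform sign, $T=1$ and $\eta_0=\eta_*$. The output is $-cz_{i_0}e_1$ for a constant $c>0$. Therefore

$$\mathcal E_{gen}=cG\,\mathbb E\Big(\frac1n\sum_iz_i\Big)^2=\frac{cG}n.\qquad\blacksquare$$

## H Supporting lemmas

### H.1 Averaging over a block

Consider two runs that use arbitrary examples before time $t_0$. From $t_0$ onward, they use the same sample $S$ and the same random indices. Put

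$$u_t=x_t-x_t',\qquad\nu_t=\|m_{t-1}-m_{t-1}'\|+\|v_{t-1}-v_{t-1}'\|.$$

Write $x,x',u,\nu,\eta$ for the values at $t_0$. Let $\delta=\sum_{t_0\le t<t_1}\eta_t$ and $\bar\beta=\max\{\beta_1,\beta_2,1/2\}$.

**Lemma 4.** *Assume (A1), (A2), $\mu>0$ and $\eta\le\delta^3\le1$. There is $C$, depending only on the parameters, such that for $t_0\le t\le t_1$,*

$$\|x_t-x\|\le C\delta,\qquad\|u_t-u\|\le C(\delta\|u\|+\eta\nu),\qquad\nu_t\le C\|u\|+(\bar\beta^{t-t_0}+C\eta)\nu.\tag{14}$$

*Conditionally on the past at $t_0$,*

$$\begin{aligned}\|x_{t_1}-x+\delta h_S(x)\|_{L^2}&\le C\delta^2,\\ \|u_{t_1}-u+\delta(h_S(x)-h_S(x'))\|_{L^2}&\le C(\delta^2\|u\|+\eta\nu).\end{aligned}\tag{15}$$

*Consequently, for constant step size $\eta\to0$, the iterate $x_{\lfloor\tau/\eta\rfloor}$ converges in $L^2$ to the solution at time $\tau$ of $\dot x=-h_S(x)$, $x(0)=0$.*

*Proof.* Consider the map $x\mapsto(\nabla f(x;z),\nabla f(x;z)^2)$ on $\mathcal C$, and the map $\Psi(m,v)=m/\sqrt{1+v}$ on $\{\|m\|_\infty\le3G,\ v\ge0\}$. Both have bounded, Lipschitz derivatives, with constants independent of $d$. Writing differences as integrals of the derivative shows that any such map $\Xi$ satisfies

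$$\|\Xi(a)-\Xi(a')-\Xi(b)+\Xi(b')\|\le C\|a-a'-b+b'\|+C\big(\|a-b\|+\|a'-b'\|\big)\|b-b'\|.\tag{16}$$

The first bound in (14) follows from Lemma 1. For the others, note that

$$\|u_{t+1}-u_t\|\le C\eta_t\nu_{t+1},\qquad\nu_{t+1}\le\bar\beta\nu_t+C\|u_t\|.$$

Thus $\nu_t\le\bar\beta^{t-t_0}\nu+C\max_{t_0\le s<t}\|u_s\|$. Gronwall's inequality gives $\max_t\|u_t\|\le C(\|u\|+\eta\nu)$ on the block, and substitution proves (14).

Let $\mathsf s_t=(m_t,v_t)$. Freeze the position at $x$ and define

$$\bar{\mathsf s}_t=\Big(\sum_{k\ge0}a_k\nabla f(x;z_{i_{t-k}}),\ \sum_{k\ge0}b_k\nabla f(x;z_{i_{t-k}})^2\Big),$$

with the indices before $t_0$ replaced by fresh independent ones. Define $\bar{\mathsf s}_t'$ at $x'$ with the same indices. Then $\mathbb E\Psi(\bar{\mathsf s}_t)=h_S(x)$ and $\|\bar{\mathsf s}_t-\bar{\mathsf s}_t'\|\le C\|u\|$. By (14) and (16),

$$\|\mathsf s_t-\bar{\mathsf s}_t\|+\|\mathsf s_t'-\bar{\mathsf s}_t'\|\le C(\delta+\bar\beta^{t-t_0}),$$

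$$\|\mathsf s_t-\mathsf s_t'-\bar{\mathsf s}_t+\bar{\mathsf s}_t'\|\le C\bar\beta^{t-t_0}(\nu+\|u\|)+C(\delta\|u\|+\eta\nu).$$

Apply (16) to $\Psi$ and sum with weights $\eta_t$. Replacing the true moments by the frozen ones changes $x_{t_1}-x$ by at most $C\delta^2$. It changes $u_{t_1}-u$ by at most $C(\delta^2\|u\|+\eta\nu)$.

Resampling one index $i_j$ with $j\le t$ changes $\Psi(\bar{\mathsf s}_t)$ by at most $C\bar\beta^{t-j}$. By (16), it changes $\Psi(\bar{\mathsf s}_t)-\Psi(\bar{\mathsf s}_t')$ by at most $C\bar\beta^{t-j}\|u\|$. Young's convolution inequality gives

$$\sum_j\Big(\sum_{\max\{j,t_0\}\le t<t_1}\eta_t\bar\beta^{t-j}\Big)^2\le C\sum_{t_0\le t<t_1}\eta_t^2\le C\delta^4.$$

By the Efron–Stein inequality, the two frozen sums have total variance at most $C\delta^4$ and $C\delta^4\|u\|^2$. This proves (15).

Finally, $h_S$ is Lipschitz on $\mathcal C$ by Lemma 2(a). The flow stays in $\mathcal C$ by the sign argument of Appendix C, which does not use (2). Take blocks with $\delta\asymp\eta^{1/3}$. By (15), their endpoints form an Euler scheme with local error $O(\delta^2)$, and Gronwall's inequality gives the last claim. ∎

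### H.2 Perturbed momentum SGD

Let $\Theta$ be as in Theorem 2, and put $\pi_t=\exp(-\frac\mu6\sum_{t\le s<T}\eta_s)$. Comparison with an integral gives

$$\sum_{t<T}\eta_t\sqrt{\pi_t}\le C\Theta,\qquad\sum_{t\le s}\eta_t\pi_t\le C\Theta\pi_s\quad(s<T).\tag{17}$$

For $\mu$-strongly convex, $L$-smooth functions $\varphi_t$, consider the recursion

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\big(\nabla\varphi_t(x_t)+\zeta_t\big),\qquad x_{t+1}=x_t-\eta_t(m_t+e_t),\qquad x_0=m_{-1}=0.\tag{18}$$

**Lemma 5.** *Let $x$ and $x'$ solve (18) with inputs $(e,\zeta)$ and $(e',0)$. Put $E_t=\sum_{t\le s<T}\eta_s(e_s-e_s')$. The following hold with an absolute constant $C$.*

*(a) If $\zeta=0$, then*

$$\|x_T-x_T'\|^2\le C\pi_0\|E_0\|^2+CL\sum_{t<T}\eta_t\pi_t\|E_t\|^2.$$

*(b) Suppose that $e=e'$ and $\zeta_t=\zeta_t^1+\zeta_t^2$, where $\zeta_t^1$ has mean zero given $(x_t,x_t',m_{t-1},m_{t-1}')$. Then*

$$\mathbb E\|x_T-x_T'\|^2\le\frac C{1-\beta_1}\sum_{t<T}\eta_t^2\pi_t\mathbb E\|\zeta_t^1\|^2+C\Theta\sum_{t<T}\eta_t\pi_t\mathbb E\|\zeta_t^2\|^2.$$

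*Proof.* We use the usual shifted iterate for momentum, with an additional shift by $E_t$. Put

$$c_t=\sum_{k\ge0}\beta_1^{k+1}\eta_{t+k},\qquad\bar\eta_t=\sum_{k\ge0}a_k\eta_{t+k}=\eta_t+c_{t+1}-c_t\le\eta_t.$$

Define

$$u_t=x_t-x_t',\qquad q_t=c_t(m_{t-1}-m_{t-1}'),\qquad y_t=u_t-q_t-E_t,\qquad d_t=\nabla\varphi_t(x_t)-\nabla\varphi_t(x_t').$$

We have $c_t=\beta_1(\eta_t+c_{t+1})$ and $c_{t+1}\le c_t\le\bar\eta_t/(1-\beta_1)$. Direct substitution and convexity of the squared norm give

$$y_{t+1}=y_t-\bar\eta_t(d_t+\zeta_t),\qquad\|q_{t+1}\|^2\le\beta_1\|q_t\|^2+\frac{\bar\eta_t^2\|d_t+\zeta_t\|^2}{1-\beta_1}.$$

Let $Q_t=\langle d_t,u_t\rangle$, so that $\|d_t\|^2\le LQ_t$. Young's inequality, (1) and strong convexity give, respectively,

$$\begin{aligned}-2\langle d_t,y_t\rangle&\le-\tfrac32Q_t+4L(\|q_t\|^2+\|E_t\|^2),\\ \frac{4\bar\eta_t\|d_t\|^2}{1-\beta_1}&\le\tfrac12Q_t,\\ Q_t&\ge\mu\big(\tfrac13\|y_t\|^2-\|q_t\|^2-\|E_t\|^2\big).\end{aligned}$$

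Since $1-\beta_1\ge8L\bar\eta_t$, the quantity $\mathcal V_t=\|y_t\|^2+\|q_t\|^2$ satisfies

$$\mathcal V_{t+1}\le\Big(1-\frac{\mu\bar\eta_t}3\Big)\mathcal V_t+5L\bar\eta_t\|E_t\|^2-2\bar\eta_t\langle\zeta_t,y_t\rangle+\frac{4\bar\eta_t^2\|\zeta_t\|^2}{1-\beta_1}.$$

Also, $\mathcal V_0=\|E_0\|^2$ and $\|u_T\|^2\le2\mathcal V_T$.

In case (b), $E_t=0$ and $\mathbb E\langle\zeta_t^1,y_t\rangle=0$. For $\zeta_t^2$, use

$$-2\langle\zeta_t^2,y_t\rangle\le\frac{\|y_t\|^2}{6\Theta}+6\Theta\|\zeta_t^2\|^2,\qquad\frac{\bar\eta_t}{1-\beta_1}\le\Theta.$$

Both claims now follow by unrolling the recursion, once we check that

$$\prod_{t\le s<T}\Big(1-\frac{\mu\bar\eta_s}3+\frac{\bar\eta_s}{6\Theta}\Big)\le C\pi_t.$$

If $\mu\sum_{s<T}\eta_s\le1$, the product is at most $e^{1/6}$ and $\pi_t\ge e^{-1/6}$. Otherwise $1/\Theta\le\mu$, and we use $\sum_{t\le s<T}\bar\eta_s\ge\sum_{t\le s<T}\eta_s-c_t$ together with $\mu c_t\le1/8$. ∎

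### H.3 Standard facts

The Gaussian width of a set is $\mathrm{wd}(\mathcal R)=\mathbb E\sup_{x\in\mathcal R}\langle\gamma,x\rangle$, where $\gamma$ is a standard Gaussian vector.

**(P1)** *Sudakov–Fernique* [18, Ch. 7]. If $\|a(e)-a(e')\|\le\|b(e)-b(e')\|$ for all $e,e'$, then $\mathrm{wd}(\{a(e)\})\le\mathrm{wd}(\{b(e)\})$. Also, $\operatorname{diam}\mathcal R\le\sqrt{2\pi}\,\mathrm{wd}(\mathcal R)$.

**(P2)** *Talagrand's comparison inequality* [18, Ch. 8]. Suppose a continuous real process satisfies $\Pr(|X_x-X_y|>u\sigma\|x-y\|)\le2e^{-u^2}$ for all $x,y\in\mathcal R$ and $u>0$. Then $\mathbb E\sup_{x,y\in\mathcal R}|X_x-X_y|^2\le C\sigma^2\,\mathrm{wd}(\mathcal R)^2$.

**(P3)** *Hoeffding's inequality in Hilbert space* [19]. For at most $n$ independent centered vectors $\xi_i$ of norm at most $a$, we have $\Pr(\|\sum_i\xi_i\|\ge u)\le2e^{-u^2/(2na^2)}$.

**(P4)** *Binomial anti-concentration.* There is an absolute constant $C$ such that, for $0\le u\le1/2$, the mean of $m$ independent uniform signs is at least $u$ with probability at least $e^{-Cmu^2}/C$.
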